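\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\dataset}{\mathcal{D}}
\newcommand{\indi}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of NP-Hardness for\\ Individual Preference Stable Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering is individual preference (IP) stable if no point has a smaller average distance to some other cluster than to the rest of its own. Ahmadi et al.\ (2022) proved that it is NP-hard to decide whether such a clustering exists, already for two clusters in a metric space. We give a short proof of this theorem by a direct reduction from not-all-equal 3-SAT. The reduction has one pair of points per variable, one pair per clause, and no other points. Stability splits every pair, so the two clusters have equal size, and the points of a clause can then be placed stably exactly when the clause is satisfied.
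\end{abstract}

\section{Introduction}

Clusterings are usually judged by a global cost. IP-stability, studied by \citet{ahmadi2022}, instead lets every point judge for itself, by comparing its average distances to the clusters. For a prescribed number of clusters it may be impossible to content all points. The basic complexity result on the subject is that deciding whether it is possible is NP-hard, even for two clusters and a metric distance \citep[Theorem~1]{ahmadi2022}. The result first appeared in the preliminary work of \citet{kleindessner2020}.

These two papers use the same reduction, and we know of no other proof. It starts from 3-SAT with at most three occurrences per variable and pads the formula to have as many clauses as variables. It then adds four special points to the literal and clause points and tunes eleven distance parameters against one another. For formulas with at least 160 variables, one direction is checked through nine inequalities, and the other by excluding eight families of placements of the special and clause points. The difficulty is that the cluster sizes, which are the denominators in every stability condition, change as the clause points move.

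\paragraph{Our Contributions}
We prove the same theorem with a reduction in which stability forces the cluster sizes to be equal (Section~\ref{sec:hardness}). Each clause gets two points with exactly opposite preferences, and a parity argument keeps them apart. There is no padding, there are no special points, and there is no enumeration of placements. The only outside fact we use is the NP-completeness of not-all-equal 3-SAT. On $N$ points, our distances are integers of size at most $9N$, whereas the earlier ones have order $N^3$.

\section{Individual Preference Stability}\label{sec:definition}

Let $\dataset$ be a finite set, and let $d:\dataset\times\dataset\to\mathbb{R}_{\ge0}$ be symmetric with $d(x,x)=0$. A \emph{$k$-clustering} is a partition of $\dataset$ into $k$ nonempty sets, called clusters.

\begin{definition}[IP-stability; \citealp{ahmadi2022}]
A point $x$ in a cluster $A$ is \emph{stable} if $A=\{x\}$, or if every other cluster $B$ satisfies
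\begin{equation}\label{eq:stable}
\frac{1}{|A|-1}\sum_{y\in A\setminus\{x\}}d(x,y)\;\le\;\frac{1}{|B|}\sum_{y\in B}d(x,y).
\end{equation}
A clustering is \emph{IP-stable} if all points are stable.
\end{definition}

Both sides of \eqref{eq:stable} are averages over points other than $x$. Adding one constant to all distances between distinct points therefore does not affect stability.

\subsection{Related Work and Concepts}

\paragraph{Clustering Stability}
From the reduction of \citet{kleindessner2020} and \citet{ahmadi2022} we keep the use of points for literals and clauses, the large distance that separates a literal from its negation, and the additive shift that produces a metric. What is new here is the clause gadget and its analysis. Later work on IP-stability has focused on approximation: \citet{aamand2023} showed that in a metric space \eqref{eq:stable} can always be met up to a constant factor, and \citet{mosenzon2024} gave scalable algorithms. Earlier, \citet{daniely2012} proved NP-hardness for a related notion with a multiplicative gap and a lower bound on cluster sizes. Their instances have an unbounded number of clusters.

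\paragraph{Community Structures}
If the distances are $1$ on the edges of a graph and $2$ on its non-edges, \eqref{eq:stable} becomes the inequality defining the community structures of \citet{olsen2013}. \citet{estivill2013} showed that deciding whether a graph splits into two communities of equal size is NP-complete. Equal size is part of their problem, whereas here it has to be deduced from stability.

\paragraph{Hedonic Games}
Agents with conflicting wishes are a familiar tool in hardness proofs for hedonic games. An example is the ``cat-and-mouse'' gadget, in which one agent likes another who dislikes it \citep[e.g.,][]{bullinger2025}. Our clause pairs are similar in spirit. Since distances must be symmetric, our two points disagree about third parties instead of about each other.

\section{NP-Hardness}\label{sec:hardness}

As in \citet{ahmadi2022}, the input is the matrix of pairwise distances.

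\begin{theorem}[NP-hardness of IP-stable clustering]\label{thm:main}
It is NP-hard to decide whether $(\dataset,d)$ admits an IP-stable $k$-clustering, even when $k=2$ and $d$ is a metric with integer values at most $9|\dataset|$.
\end{theorem}

We reduce from not-all-equal 3-SAT. An instance is a collection of clauses, each consisting of three distinct literals. An assignment \emph{satisfies} a clause if it makes at least one of its literals true and at least one false. Deciding whether some assignment satisfies all clauses is NP-complete (\citealp{schaefer1978}; \citealp[Problem~LO3]{garey1979}). A clause containing a literal and its negation can be deleted, so we assume that each clause involves three different variables, and that there is at least one clause.

\paragraph{High-level Idea}
Suppose a point has the same positive total distance to each of two clusters of equal size. Then it is unstable, because the total for its own cluster is divided by a smaller number. We arrange that a violated clause produces such a tie.

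\paragraph{Construction}
Given $n$ variables and $m$ clauses, let $\dataset$ consist of the $2n$ literals and of two points $c^+,c^-$ for each clause $c$. The number of points $N=2n+2m$ is even and at least $8$. Define symmetric weights by setting, for each variable $x$ and each clause $c=(p,q,r)$,
\[
w(x,\neg x)=4N,\qquad w(c^\pm,p)=w(c^\pm,q)=\pm1,\qquad w(c^\pm,\neg r)=\pm2,
\]
and giving all other pairs weight $0$. Put $d(u,u)=0$ and $d(u,v)=5N+w(u,v)$ for $u\neq v$. The nonzero distances lie in $[5N-2,\,9N]$ and hence within a factor $2$ of each other, so $d$ is a metric. It can be computed in polynomial time. By Section~\ref{sec:definition}, we may test stability with $w$ in place of $d$.

For a clause $c=(p,q,r)$ and a set $A\subseteq\dataset$, the total weight from $c^\pm$ to $A$ is $\pm t_c(A)$, where
\[
t_c(A)=\indi\{p\in A\}+\indi\{q\in A\}+2\cdot\indi\{\neg r\in A\}.
\]
Note that $t_c(A)+t_c(\dataset\setminus A)=4$. Moreover, $t_c(A)=2$ exactly when $p$ and $q$ are on one side and $\neg r$ is on the other. So if the literals in $A$ are the true literals of an assignment, then
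\begin{equation}\label{eq:tie}
t_c(A)=2\quad\Longleftrightarrow\quad\text{the assignment violates }c.
\end{equation}

The next two claims concern an arbitrary $2$-clustering of $\dataset$.

\begin{claim}\label{clm:literal}
A literal $\ell$ is stable if and only if $\neg\ell$ lies in the other cluster.
\end{claim}

\begin{proof}
This is clear if $\ell$ is alone in its cluster. Otherwise $\ell$ compares its average weights to two sets, exactly one of which contains $\neg\ell$. Apart from $w(\ell,\neg\ell)$, all weights at $\ell$ lie in $[-2,2]$. So the set without $\neg\ell$ has average at most $2$, and the set with $\neg\ell$ has average greater than $(4N-2N)/N=2$.
\end{proof}

\begin{claim}\label{clm:clause}
Let $A$ be a cluster with $|A|\ge2$, and let $\theta=4(|A|-1)/(N-1)$. A point $c^+\in A$ is stable if and only if $t_c(A)\le\theta$, and a point $c^-\in A$ is stable if and only if $t_c(A)\ge\theta$. The number $\theta$ is never an integer, and $1<\theta<2$ if $|A|=N/2$.
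\end{claim}

\begin{proof}
With $t=t_c(A)$, the condition for $c^+$ is
\[
\frac{t}{|A|-1}\le\frac{4-t}{N-|A|},
\]
which rearranges to $t\le\theta$. For $c^-$ both sides change sign. Since $N-1$ is odd and $0<|A|-1<N-1$, it does not divide $4(|A|-1)$. Finally, $|A|=N/2$ gives $\theta=2-2/(N-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the two directions of the reduction.
\begin{itemize}
\item \emph{From a satisfying assignment to an IP-stable $2$-clustering.}

Put the true literals in one cluster and the false literals in the other. For each clause $c$, by \eqref{eq:tie}, one cluster has $t_c\le1$ and the other has $t_c\ge3$. Put $c^+$ in the former and $c^-$ in the latter. Both clusters now have $N/2$ points, so all points are stable by Claims~\ref{clm:literal} and~\ref{clm:clause}.

\item \emph{From an IP-stable $2$-clustering to a satisfying assignment.}

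By Claim~\ref{clm:literal}, every pair $x,\neg x$ is split, so the literals in one cluster are the true literals of an assignment. By Claim~\ref{clm:clause}, every pair $c^+,c^-$ is split too: a cluster $A$ containing both would have $t_c(A)=\theta$, which is not an integer. Hence both clusters have $N/2$ points. Claim~\ref{clm:clause} now shows that the cluster of $c^+$ has $t_c<2$, so neither cluster has $t_c=2$. By \eqref{eq:tie}, every clause is satisfied.\qedhere
\end{itemize}
\end{proof}

Adding distant points extends the theorem to more clusters; the routine argument is in Appendix~\ref{app:k}.

\begin{corollary}\label{cor:k}
For every fixed $k\ge2$, deciding whether an integer-valued metric admits an IP-stable $k$-clustering is strongly NP-complete.
\end{corollary}

\section{Discussion}

Two points with opposite preferences can share a cluster only if both are exactly indifferent, and parity rules this out. This fixes the cluster sizes, after which stability of $c^+$ is a test for a tie.

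Our instances use only six different nonzero distances, but separating the literals relies on one weight that is much larger than the others. The argument therefore does not cover metrics with distances $1$ and $2$ only. That case is the problem of partitioning a graph into two proportionally dense subgraphs, whose complexity was posed as a question by \citet{bazgan2020}.

\begin{thebibliography}{11}

\bibitem[Aamand et~al.(2023)]{aamand2023}
A.~Aamand, J.~Y. Chen, A.~Liu, S.~Silwal, P.~Sukprasert, A.~Vakilian, and F.~Zhang.
Constant approximation for individual preference stable clustering.
In \emph{Neural Information Processing Systems (NeurIPS)}, 2023. arXiv:2309.16840.

\bibitem[Ahmadi et~al.(2022)]{ahmadi2022}
S.~Ahmadi, P.~Awasthi, S.~Khuller, M.~Kleindessner, J.~Morgenstern, P.~Sukprasert, and A.~Vakilian.
Individual preference stability for clustering.
In \emph{International Conference on Machine Learning (ICML)}, 2022. arXiv:2207.03600.

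\bibitem[Bazgan et~al.(2020)]{bazgan2020}
C.~Bazgan, J.~Chleb\'ikov\'a, and C.~Dallard.
Graphs without a partition into two proportionally dense subgraphs.
\emph{Information Processing Letters}, 155:105877, 2020.

\bibitem[Bullinger et~al.(2025)]{bullinger2025}
M.~Bullinger, A.~Dunajski, E.~Elkind, and M.~Gilboa.
Single-deviation stability in additively separable hedonic games with constrained coalition sizes.
arXiv:2510.12641, 2025.

\bibitem[Daniely et~al.(2012)]{daniely2012}
A.~Daniely, N.~Linial, and M.~Saks.
Clustering is difficult only when it does not matter.
arXiv:1205.4891, 2012.

\bibitem[Estivill-Castro and Parsa(2013)]{estivill2013}
V.~Estivill-Castro and M.~Parsa.
On connected two communities.
In \emph{Australasian Computer Science Conference (ACSC)}, 2013.

\bibitem[Garey and Johnson(1979)]{garey1979}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
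W.~H. Freeman, 1979.

\bibitem[Kleindessner et~al.(2020)]{kleindessner2020}
M.~Kleindessner, P.~Awasthi, and J.~Morgenstern.
A notion of individual fairness for clustering.
arXiv:2006.04960, 2020.

\bibitem[Mosenzon and Vakilian(2024)]{mosenzon2024}
R.~Mosenzon and A.~Vakilian.
Scalable algorithms for individual preference stable clustering.
arXiv:2403.10365, 2024.

\bibitem[Olsen(2013)]{olsen2013}
M.~Olsen.
A general view on computing communities.
\emph{Mathematical Social Sciences}, 66(3):331--336, 2013.

\bibitem[Schaefer(1978)]{schaefer1978}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{ACM Symposium on Theory of Computing (STOC)}, 1978.

\end{thebibliography}

\appendix
\section{Proof of Corollary~\ref{cor:k}}\label{app:k}

The problem is in NP because \eqref{eq:stable} can be checked directly. For hardness we use induction on $k$, starting from Theorem~\ref{thm:main}. Given a metric with $N\ge2$ points and diameter $\Delta$, add a point $z$ at distance $N\Delta$ from every old point. The result is again a metric.

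Suppose a $(k+1)$-clustering puts $z$ together with an old point $x$. Then $x$ has average distance at least $N\Delta/(N-1)>\Delta$ to the rest of its cluster and at most $\Delta$ to any other cluster, so it is unstable. Thus $\{z\}$ is a cluster in every IP-stable $(k+1)$-clustering. A singleton is stable, and no old point prefers the cluster $\{z\}$. Hence the new metric has an IP-stable $(k+1)$-clustering if and only if the old one has an IP-stable $k$-clustering. For fixed $k$, the distances remain polynomially bounded integers.\qed

\end{document}
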